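# Near-Optimal Approximation for Edge-Disjoint Paths and No-Bottleneck Unsplittable Flow in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized $\sqrt n\,\log^{O(1)}n$-approximation algorithm for the weighted edge-disjoint paths problem in arbitrary directed graphs with $n$ vertices. The best previous ratio in terms of $n$ was $O((n\log n)^{2/3})$, and a ratio of $n^{1/2-\varepsilon}$ is NP-hard to achieve. Our guarantee is relative to the multicommodity flow relaxation, so it also determines the integrality gap up to a polylogarithmic factor. It extends to unsplittable flow when no demand exceeds the smallest capacity. When only the profits are private, it yields a universally truthful mechanism at the cost of a factor logarithmic in the number of bidders.

## 1 Introduction

Routing is usually approximated by viewing it as packing: the edges are the elements and the paths are the sets. This view gives ratios of order $\sqrt m$ in a graph with $m$ edges. For example, Krysta [13] derives from one dual-fitting analysis both a $(\sqrt m+1)$-approximation for set packing and the same ratio for weighted edge-disjoint paths. He also observes that routing admits bounds sublinear in the number $n$ of vertices, which have no counterpart for general packing programs.

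How large is this advantage of routing over packing? For undirected graphs and for acyclic graphs, $\sqrt m$ can be replaced by $\sqrt n$ [5]. For general directed graphs, the exponent of $n$ has remained between $1/2$ and $2/3$ since 2004. We show that it is $1/2$.

In the *unsplittable flow problem* (UFP) we are given a directed graph $G=(V,E)$ without parallel edges, with $n\ge2$ vertices, $m$ edges and capacities $b_e>0$. There are $k$ commodities. Commodity $i$ has terminals $s_i\ne t_i$, a demand $d_i>0$ and a profit $p_i\ge0$. We must choose a set of commodities of maximum profit and route each on one path within the capacities. Let $\mathcal P_i$ be the set of $s_i$-$t_i$-paths. The multicommodity flow relaxation is

$$\max\quad \sum_{i}\sum_{P\in\mathcal P_i}p_i\,x_{i,P} \tag{1}$$
$$\text{s.t.}\quad \sum_i\sum_{P\in\mathcal P_i:\,e\in P}d_i\,x_{i,P}\le b_e\qquad\forall e\in E \tag{2}$$
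$$\sum_{P\in\mathcal P_i}x_{i,P}\le1\quad\forall i,\qquad x\ge0. \tag{3}$$

We write $lp$ for its optimal value. Throughout we make the *no-bottleneck assumption* $d_{max}\le b_{min}$. The *edge-disjoint paths problem* (EDP) has unit demands and unit capacities. EDP in multigraphs is also a special case, since parallel edges can be merged into one edge of integer capacity.

### 1.1 Our contributions in general

We round the relaxation after changing the routes that it uses. There are two steps.

The first step removes the cycles. Given a routing in any directed graph, we compute one sequence of $n\log^{O(1)}n$ vertices, with repetitions. The same pairs can be routed fractionally along subsequences of it, with polylogarithmically more congestion. The positions in the sequence form an acyclic graph. This does not yet reduce the problem to acyclic EDP, because one edge of $G$ now appears in many places, and all its appearances share one capacity.

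The second step handles acyclic graphs in which arcs share capacities in an arbitrary way. We divide the commodities into groups of about $\sqrt n$, and take an extreme point in the space of *total flows of groups*. Two paths of a group that meet twice can shift flow between their two routes, in either direction. These shifts span all but about $n$ dimensions per group. At an extreme point, therefore, the paths selected for different groups compete for only about $n$ edges per group, up to logarithmic factors. Hence an average path is in conflict with about $\sqrt n$ others, however long it is.

Apart from standard facts on linear programming, flows and probability, the proofs are self-contained. We have not optimized the powers of $\log n$.

### 1.2 Previous work and our improvements

Ratios of order $\sqrt m$ are known for EDP [11, 12, 13] and for no-bottleneck UFP [1, 3]. On dense graphs they are linear in $n$. Guruswami et al. [8] proved that directed EDP is NP-hard to approximate within $m^{1/2-\varepsilon}$.

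Chekuri and Khanna [4] pointed out that the hard instances are sparse, so that in terms of $n$ the hardness is only $n^{1/2-\varepsilon}$. They proved a ratio of $O(n^{4/5})$ for the greedy algorithm on simple directed graphs with unit profits. Varadarajan and Venkataraman [21] improved this to $O((n\log n)^{2/3})$. To our knowledge this is still the best published bound. The greedy algorithm cannot do much better, since its ratio is $\Omega(n^{2/3})$ [4].

**Our main results.** We give a randomized $O(\sqrt n\log^{13}n)$-approximation algorithm, relative to $lp$, for weighted EDP and for no-bottleneck UFP in all directed graphs (Theorem 2 and Corollary 1). The exponent $1/2$ matches the hardness in [8]. It also matches the $\Omega(\sqrt n)$ integrality gap of the grid example of [7], which can be oriented acyclically. The no-bottleneck assumption is needed: without it, directed UFP is NP-hard to approximate within $n^{1-\varepsilon}$ [1].

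**Further known results vs ours.** Chekuri, Khanna and Shepherd [5] obtained the ratio $O(\sqrt n)$ for undirected and for acyclic graphs; see also Nguyen [17]. When the flow paths are long, they route many pairs through a single vertex. In a directed graph with cycles, the paths entering that vertex may share edges with those leaving it, and this case was left open.

If $b_{min}\ge B\,d_{max}$ for an integer $B$, our proof gives the ratio $n^{1/(B+1)}\log^{O(1)}n$. This is the bound $m^{1/(B+1)}$ for 0/1 packing programs [19], with vertices in place of edges. The essential new case is $B=1$, since for $B\ge2$ an entering and a leaving path are allowed to share an edge. We make no claim of optimality for $B\ge2$.

**Origins of the techniques.** Haeupler, Jiang and Saranurak [9] project directed graphs to acyclic graphs of almost linear size, approximately preserving distances or single-commodity flows. Our first step is a multicommodity statement of the same kind, with polylogarithmic overhead. It combines three known tools:

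- the cut-matching game of Khandekar, Rao and Vazirani [10], in the directed form of Louis [16];
- routing through a random intermediate point [20];
- the separator improvement used to build expander hierarchies, as in [15].

In the second step, the dimension bound is a linear-algebraic relative of the counting of branching events by Coppersmith and Elkin [6]. Bounding the number of shared resources at an extreme point is familiar from Lenstra, Shmoys and Tardos [14]. The new point is to apply this to groups of commodities, and to arbitrary paths selected from their supports.

## 2 From low congestion to disjoint paths

In this section parallel edges are allowed. Paths are simple, while walks may repeat vertices and edges. The *congestion* of a family of paths is the largest number of them that contain one edge.

We use the following Chernoff bound. If $X$ is a sum of independent random variables with values in $[0,1]$, then

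$$\Pr[X\ge t]\le 2^{-t}\qquad\text{for all } t\ge 6\,\mathrm E[X]. \tag{4}$$

**Theorem 1.** *Let $P_1,\dots,P_W$ be paths of congestion at most $C$ in a directed multigraph $G$ with $n$ vertices, where $P_i$ leads from $s_i$ to $t_i\neq s_i$. Let $B\ge1$ be an integer and $\lambda=\log_2(2nW)$. A randomized algorithm with expected polynomial running time finds a set $I\subseteq\{1,\dots,W\}$ and $s_i$-$t_i$-paths for $i\in I$, of congestion at most $B$, such that*
$$\mathrm E|I|=\Omega\left(\frac{W}{C^2\lambda^{8}\,n^{1/(B+1)}}\right).$$

### 2.1 Fitting the routes into a short word

A *word* is a sequence of vertices. A *listing* is a word containing every vertex of the graph exactly once. A walk *fits* a word if its vertex sequence is a subsequence of that word. Walks with no edges are allowed.

Suppose that $Q$ fits $\sigma$ and $Q'$ fits $\sigma'$. Then a walk that follows $Q$ and then $Q'$, either directly or after one connecting edge, fits $\sigma\sigma'$.

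A *random route* from $u$ to $v$ is a probability distribution on walks from $u$ to $v$. It fits a word if all walks in its support do. The *load* of a family of random routes on an edge is the expected total number of traversals of that edge.

**Straightening.** Consider edge-disjoint paths with starts $u_1,\dots,u_q$ and ends $v_1,\dots,v_q$. Delete directed cycles from their union until none is left. This does not change the excess of any vertex. The remaining edges therefore decompose into edge-disjoint paths from $u_i$ to $v_{\pi(i)}$, for some permutation $\pi$. All these paths fit one listing, namely a topological order.

Straightening loses control of the permutation. The next lemma lets us repair it.

Fix an upper bound $M\ge2$ on the number of edges, and put
$$\Lambda=2\ln(24M^2),\qquad r=\lceil 8\Lambda\ln(4M^3)\rceil=O(\log^2M).$$

**Lemma 1.** *Let $H$ be a directed multigraph with vertex set $U$, $|U|\ge2$, and at most $M$ edges. In expected polynomial time we can find a set $F$ of edges and a word $\rho$ of length at most $4r|U|$ with the following properties.*

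1. *Every strong component of $H-F$ has at most $|U|/2$ vertices.*
2. *For all $a,b\in F$ there is a random route $Q_{ab}$ in $H$, from the tail of $a$ to the tail of $b$, that fits $\rho$. For every set of pairs $(a,b)$ with distinct first entries and distinct second entries, the routes $Q_{ab}$ have load at most $4r$ on each edge.*

*Proof.* We start with $F=E(H)$, which has property 1. We describe an attempt that either establishes property 2, or finds a smaller set with property 1. Thus at most $M+1$ attempts are made. If $F=\emptyset$ there is nothing to prove.

Let $t=|F|\ge1$. We regard each $a\in F$ as a *terminal* placed at the tail of $a$. An attempt has $r$ rounds. In each round we choose disjoint sets $X,Y$ of $\lfloor t/2\rfloor$ terminals, by a rule given below. By a maximum flow computation we look for edge-disjoint paths joining $X$ bijectively to $Y$. Separately, we look for such paths from $Y$ to $X$.

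**If a flow does not exist.** Suppose there are no such paths from $X$ to $Y$; the other case is symmetric. By the max-flow min-cut theorem we find $S\subseteq U$ with
$$|X\setminus S|+|\delta^+(S)|+|Y\cap S|<|X|=|Y|,$$
where $\delta^+(S)$ is the set of edges leaving $S$. Hence both $S$ and $U\setminus S$ contain more than $|\delta^+(S)|$ terminals. Let $Z$ be one of these two sets with $|Z|\le|U|/2$, and put
$$F'=\{a\in F:\text{the tail of $a$ is not in } Z\}\cup\delta^+(S).$$
Then $|F'|<|F|$.

No edge of $H-F'$ leaves $S$, so each strong component of $H-F'$ lies in $Z$ or in $U\setminus Z$. A component in $Z$ is small enough. A component in $U\setminus Z$ uses no edge of $F$, so it is contained in a strong component of $H-F$. Thus $F'$ has property 1, and we begin a new attempt with it.

**If both flows exist.** Straighten each of them. This gives two listings and a permutation $\pi$ of the terminals that exchanges $X$ and $Y$. If $t$ is odd, $\pi$ fixes the remaining terminal. For every terminal $b$ we have a path from $b$ to $\pi(b)$ that fits one of the two listings. Each edge lies on at most two of these paths.

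Consider a particle that, in each round, stays at its terminal $b$ with probability $1/2$ and otherwise follows the path to $\pi(b)$. Let $u_b\in\mathbb R^F$ be the vector whose entry $u_b(a)$ is the probability that a particle started at $a$ is currently at $b$. A round replaces $u_{\pi(b)}$ by $(u_b+u_{\pi(b)})/2$, so the matrix $(u_b(a))$ stays doubly stochastic.

Put $\bar u_b=u_b-\mathbf 1/t$ and $\Psi=\sum_b\|\bar u_b\|^2$. Initially $\Psi=t-1$. By the parallelogram law, a round decreases $\Psi$ by

$$\tfrac14\sum_b\|u_b-u_{\pi(b)}\|^2. \tag{5}$$

**Choosing $X$ and $Y$.** Draw $z\in\{-1,1\}^F$ uniformly and set $\xi_b=\langle z,\bar u_b\rangle$. Repeat until

$$\sum_b\xi_b^2\ge\Psi/2\qquad\text{and}\qquad(\xi_a-\xi_b)^2\le\Lambda\|u_a-u_b\|^2\quad\forall a,b. \tag{6}$$

We have $\mathrm E[\xi_b^2]=\|\bar u_b\|^2$ and $\mathrm E[\xi_b^4]\le3\|\bar u_b\|^4$. So $\sum_b\xi_b^2$ has mean $\Psi$ and second moment at most $3\Psi^2$. By the Paley–Zygmund inequality, the first condition holds with probability at least $1/12$. By Hoeffding's inequality, the second fails with probability at most $t^2e^{-\Lambda/2}\le1/24$. The expected number of draws is therefore at most $24$.

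Let $X$ and $Y$ be the first and the last $\lfloor t/2\rfloor$ terminals in the order of $\xi$, and let $\eta$ be a median of the values $\xi_b$. Whatever permutation the flows produce, $|\xi_b-\xi_{\pi(b)}|\ge|\xi_b-\eta|$ for all $b$. Since $\sum_b\xi_b=0$, we get from (6)
$$\Lambda\sum_b\|u_b-u_{\pi(b)}\|^2\ \ge\ \sum_b(\xi_b-\eta)^2\ \ge\ \sum_b\xi_b^2\ \ge\ \Psi/2 .$$
By (5), each round multiplies $\Psi$ by at most $1-1/(8\Lambda)$. After $r$ successful rounds $\Psi\le1/(4t^2)$, and hence

$$u_c(a)\ge\frac1{2t}\qquad\forall a,c\in F. \tag{7}$$

**Defining the routes.** Let $\rho_0$ be the concatenation of the $2r$ listings, round by round, and let $\rho=\rho_0\rho_0$. Let $T_{ac}$ be the trajectory of a particle started at $a$, conditioned on ending at $c$. It fits $\rho_0$. The route $Q_{ab}$ chooses $c\in F$ uniformly, follows $T_{ac}$, and then follows $T_{cb}$. It fits $\rho$.

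Fix an edge, and let $\ell_{ac}$ be the load of $T_{ac}$ on it. Start one unconditioned particle at each terminal. Before every round, each terminal holds one particle in expectation. Each round therefore puts load at most $2\cdot\frac12=1$ on the edge, and so $\sum_{a,c}u_c(a)\ell_{ac}\le r$. By (7), $\frac1t\sum_{a,c}\ell_{ac}\le2r$.

For a set of pairs as in property 2, this last sum bounds the load of the first halves of the routes. It also bounds the load of the second halves. The total is at most $4r$. $\square$

**Proposition 1.** *Let $H$ be a directed multigraph with vertex set $U$, $|U|\le2^h$, and at most $M$ edges. Given edge-disjoint paths in $H$, we can find in expected polynomial time a word $\sigma$ of length at most $(1+h(4r+2))|U|$ with the following property. Every given path can be replaced by a random route with the same start and end that fits $\sigma$, and these routes have load at most $h(4r+1)$ on each edge.*

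*Proof.* We use induction on $h$. If $|U|=1$, the one-letter word suffices. Otherwise apply Lemma 1 to obtain $F$ and $\rho$.

**Paths that use $F$.** Cut each such path at the tail of its first edge in $F$, and assign that edge to the path as its terminal. Different paths receive different terminals. Straighten the family of front parts, obtaining a listing $\sigma_{in}$. Separately straighten the family of back parts, obtaining a listing $\sigma_{out}$.

For each original path, one of the new front parts leads from its start to some terminal $a$. One of the new back parts leads from some terminal $b$ to its end. The terminals $a$ are distinct for different paths, and so are the terminals $b$. Join the two parts by $Q_{ab}$. The resulting random route has the correct start and end, and it fits $\sigma_{in}\,\rho\,\sigma_{out}$.

**Paths that avoid $F$.** Let $K_1,\dots,K_s$ be the strong components of $H-F$, in topological order. A path avoiding $F$ visits components in this order, and its part in each component is a subpath. Since $|K_j|\le2^{h-1}$, we can apply the induction hypothesis to the subpaths in $H[K_j]$, obtaining a word $\sigma_j$. Keep the edges that connect consecutive subpaths. The resulting random route fits $\sigma_1\cdots\sigma_s$.

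**Length and load.** All routes fit
$$\sigma=\sigma_{in}\,\rho\,\sigma_{out}\,\sigma_1\cdots\sigma_s .$$
The part $\sigma_{in}\,\rho\,\sigma_{out}$ has at most $(4r+2)|U|$ letters, and the sets $K_j$ partition $U$. This gives the bound on the length.

The front parts, back parts and connecting edges use each edge at most once in total, because the given paths are edge-disjoint. The routes $Q_{ab}$ add at most $4r$. Each edge lies in at most one graph $H[K_j]$, where the recursion adds at most $(h-1)(4r+1)$. This gives the bound on the load. There are $O(|U|)$ recursive calls. $\square$

Paths that use $F$ are finished at once and never enter the recursion. This is why the overhead grows additively over the $h$ levels.

### 2.2 Separating groups of commodities

Let $D$ be an acyclic directed multigraph. To distinguish it from $G$, we call its edges *arcs*. If $u,v$ lie on a path $Q$ in this order, we write $Q[u,v]$ for the incidence vector of the subpath between them. Since $D$ is acyclic, any two paths visit their common vertices in the same order.

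**Lemma 2.** *Let $Q_1,\dots,Q_g$ be paths in $D$, and let their union have vertex set $V'$ and arc set $A'$. Let $T\subseteq\mathbb R^{A'}$ be spanned by the vectors $Q_j[u,v]-Q_i[u,v]$, where $u,v$ are common vertices of $Q_i$ and $Q_j$. Then*
$$\dim T\ \ge\ |A'|-|V'|-\binom g2 .$$

*Proof.* Let $w\in\mathbb R^{A'}$ be orthogonal to $T$. For $v\in Q_i$, let $\tau_i(v)$ be the $w$-length of $Q_i$ from its start to $v$. If $Q_i$ and $Q_j$ meet, orthogonality says that $\tau_i-\tau_j$ takes a single value $o_{ij}$ on their common vertices.

For each $v\in V'$ fix an index $i(v)$ with $v\in Q_{i(v)}$. Consider the numbers $\tau_{i(v)}(v)$ for $v\in V'$, together with the numbers $o_{ij}$ for intersecting pairs $i<j$. They depend linearly on $w$. They determine every value $\tau_i(v)$. They therefore determine $w$, since $w_{uv}=\tau_i(v)-\tau_i(u)$ for each arc $uv$ of $Q_i$. Hence $\dim T^\perp\le|V'|+\binom g2$. $\square$

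Now let each arc of $D$ carry a *label*. The labeling is arbitrary. Suppose that we are given source-sink pairs in $D$, partitioned into groups. Call a family of unit flows $x_i$, one for each pair, *$C'$-bounded* if the total flow on the arcs of any one label is at most $C'$. Given one path for each pair, call a label *contested* if it occurs on paths from two different groups.

**Proposition 2.** *Let $D$ be an acyclic directed multigraph with $N$ vertices and labeled arcs. Let the pairs form $q$ groups, each of size at most $g$. If a $C'$-bounded family exists, then we can find in polynomial time a $C'$-bounded family $(x_i)$ with the following property. For every choice of source-sink paths $Q_i$, with $Q_i$ in the support of $x_i$, at most $q\left(N+\binom g2\right)$ labels are contested.*

*Proof.* **Defining the polytope.** For a $C'$-bounded family, let $y^\gamma=\sum_{i\in\gamma}x_i$ be the total flow of group $\gamma$. The vectors $y=(y^\gamma)_\gamma$ obtained in this way form a polytope $K$. It is a linear image of the polytope of $C'$-bounded families, which has a description of polynomial size.

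We maximize the coordinates of $y$ lexicographically. This takes polynomially many linear programs, each over a face of the latter polytope. It gives an extreme point $y$ of $K$ and flows $x_i$ that realize it.

**Feasible shifts.** Fix any paths $Q_i$ as in the statement. Let $A_\gamma$ be the set of arcs on the paths of group $\gamma$, and let $T_\gamma$ be the space that Lemma 2 associates with these paths. We claim that for every $\delta\in T_\gamma$ and all sufficiently small $\varepsilon>0$, the vector $y^\gamma+\varepsilon\delta$ is again a sum of unit flows for the pairs in $\gamma$.

The spanning vectors of $T_\gamma$ are closed under negation. So $\delta$ is a non-negative combination of vectors $Q_j[u,v]-Q_i[u,v]$ with $i,j\in\gamma$. Add each such term, multiplied by $\varepsilon$, to $x_i$. This preserves flow conservation and the value of $x_i$. It decreases $x_i$ only on arcs of $Q_i$, where $x_i$ is positive. The claim follows.

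**Counting dimensions.** Let $\Gamma$ be the set of labels that occur on the paths $Q_i$. Map each $\delta=(\delta^\gamma)_\gamma\in\prod_\gamma T_\gamma$ to the vector in $\mathbb R^\Gamma$ that records the total change of flow on each label.

This linear map is injective. Indeed, a nonzero $\delta$ in its kernel leaves the flow on every label unchanged. By the claim, both $y+\varepsilon\delta$ and $y-\varepsilon\delta$ would lie in $K$ for small $\varepsilon$, although $y$ is extreme. Together with Lemma 2, injectivity gives

$$\sum_\gamma\left(|A_\gamma|-N-\binom g2\right)\ \le\ \sum_\gamma\dim T_\gamma\ \le\ |\Gamma| . \tag{8}$$

Every label in $\Gamma$ contributes at least one to $\sum_\gamma|A_\gamma|$, and every contested label contributes at least two. The number of contested labels is thus at most $\sum_\gamma|A_\gamma|-|\Gamma|$, and (8) completes the proof. $\square$

### 2.3 The upper bound

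*Proof.* (Theorem 1) Delete the edges of $G$ that lie on no path $P_i$. At most $nW$ edges remain.

**Passing to an acyclic graph.** Give each path a private copy of each of its edges, and apply Proposition 1 to the resulting multigraph with $M=nW$. Every edge of $G$ has at most $C$ copies. We obtain a word $\sigma=\sigma(1)\cdots\sigma(N)$ with $N=O(n\lambda^3)$. There exist random routes from $s_i$ to $t_i$ that fit $\sigma$ and have load at most $C'=O(C\lambda^3)$ on each edge of $G$.

Let $D$ have vertices $1,\dots,N$. For all positions $u<v$ and every edge $e$ of $G$ from $\sigma(u)$ to $\sigma(v)$, add an arc from $u$ to $v$ with label $e$. The graph $D$ is acyclic. As source of pair $i$ take the first occurrence of $s_i$ in $\sigma$, and as sink the last occurrence of $t_i$.

Every $s_i$-$t_i$-walk that fits $\sigma$ is the label sequence of a source-sink path in $D$. Conversely, the labels of every such path form an $s_i$-$t_i$-walk in $G$. In particular, a $C'$-bounded family of flows exists.

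**Choosing one walk for each pair.** Put $g=\lceil N^{1/(B+1)}\rceil$. Then $g^{B+1}\ge N$ and $\binom g2\le2N$. If $W<g$, we output $P_1$, which meets the required bound. Otherwise we split the pairs arbitrarily into $q\le2W/g$ groups of size at most $g$, and apply Proposition 2.

Decompose each flow $x_i$ into paths, and sample $Q_i$ from this decomposition, independently for all $i$. Let $R=6C'+\lambda$. By (4), a given label occurs on more than $R$ of the paths with probability at most $2^{-\lambda}=1/(2nW)$. So with probability at least $1/2$ every label occurs on at most $R$ paths. We repeat the sampling until this holds.

Proposition 2 applies to every outcome of the sampling. Hence the number of contested labels is at most $3qN\le6WN/g$.

**Removing the conflicts.** Keep each $Q_i$ independently with probability $p=1/(24R^2g)$. A *conflict* is either a pair of kept paths in the same group, or a set of $B+1$ kept paths with a common contested label. The expected number of conflicts is at most
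$$\frac{Wg}{2}\,p^2+\frac{6WN}{g}\,(Rp)^{B+1}
= pW\left(\frac1{48R^2}+\frac{6R}{(24R)^B}\cdot\frac{N}{g^{B+1}}\right)\le\frac{pW}2 .$$
While a conflict remains, delete one of its paths. In expectation at least $pW/2$ paths survive.

**Finishing the proof.** At most one path of each group survives. An uncontested label therefore occurs on at most one surviving path, and a contested label on at most $B$ of them. Read the surviving paths as walks in $G$ and shortcut each walk to a path. These paths have congestion at most $B$. Finally,
$$1/p=O\big(C^2\lambda^6\,(n\lambda^3)^{1/(B+1)}\big)=O\big(C^2\lambda^8n^{1/(B+1)}\big). \qquad\square$$

## 3 An application to the unsplittable flow problem

We now allow profits, demands and unequal capacities. Standard randomized rounding [18] reduces this case to Theorem 1.

**Theorem 2.** *Consider UFP in a directed graph with $n$ vertices, and suppose that $b_{min}\ge B\,d_{max}$ for an integer $B\ge1$. A randomized algorithm with expected polynomial running time returns a feasible solution of expected profit*
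$$\Omega\left(\frac{lp}{n^{1/(B+1)}\log^{13}n}\right).$$

*Proof.* Scale so that $d_{max}=1$; then all $b_e\ge B$. Let $L=2\lceil\log_2(4m)\rceil$. Since $m\le n^2$, we have $L=O(\log n)$. Compute an optimal solution $x$ of (1)–(3) by solving the edge formulation and decomposing the flows into paths.

**Sampling.** Each commodity $i$ independently selects path $P$ with probability $x_{i,P}/12$, and no path with the remaining probability. A selected path is *small* if $d_i\le b_e/L$ for all its edges $e$, and *large* otherwise. Thus a large path has $d_i>1/L$ and uses an edge of capacity less than $L$.

Call the sample *good* if, for every edge $e$,

- the small paths through $e$ have total demand at most $b_e$, and
- at most $Lb_e$ large paths use $e$.

Condition on commodity $i$ selecting $P$. Fix an edge $e$, and consider the other commodities. Their small paths through $e$ contribute independent terms $Ld_j/b_e\le1$, whose sum has mean at most $L/12$ by (2). The number of their large paths through $e$ has mean at most $Lb_e/12$, again by (2). By (4), the first quantity reaches $L/2$ with probability at most $2^{-L/2}$. The second reaches $Lb_e/2$ with probability at most $2^{-L/2}$.

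Path $P$ adds at most one to either quantity. So the sample is good with conditional probability at least $1-2m\,2^{-L/2}\ge1/2$. If the sample is not good, we replace it by the empty sample. The expected profit of the sample is then at least $lp/24$.

The small paths form a feasible solution by themselves. If they carry at least half of the profit of the sample, we output them. Otherwise we route a part of the large paths, as follows.

**Routing the large paths.** Each large path uses an edge of capacity less than $L$. Hence $B<L$, and the number $W_0$ of large paths is at most $L^2m$.

Discard the large paths whose profit is below $1/(2W_0)$ times the largest profit of a large path. This loses at most half of their total profit. Divide the rest into $O(\log n)$ classes, with profits within a factor of two in each class. Keep the class of largest total profit.

Replace each edge $e$ by $\lfloor b_e/B\rfloor\ge b_e/(2B)$ parallel copies, and spread the kept paths through $e$ evenly over them. Only copies that receive a path are created. The congestion is at most $C=2LB\le2L^2$.

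Apply Theorem 1, with $\lambda=O(\log n)$. It routes an $\Omega\big(1/(n^{1/(B+1)}\log^{12}n)\big)$ fraction of the class in expectation, with at most $B$ paths on each copy. Edge $e$ then carries demand at most $B\lfloor b_e/B\rfloor\le b_e$, so the solution is feasible. The choice of the class costs one more factor of $O(\log n)$. $\square$

Taking $B=1$ gives our main result.

**Corollary 1.** *Weighted EDP and no-bottleneck UFP in directed graphs with $n$ vertices have a randomized $O(\sqrt n\log^{13}n)$-approximation algorithm. For both problems, the integrality gap of the multicommodity flow relaxation is $O(\sqrt n\log^{13}n)$.*

## 4 An application to truthful routing auctions

Monotonicity is one of the reasons for studying greedy algorithms in [13]. Our algorithm is not monotone in the profits, but a standard random threshold makes it so; see [2] for related reductions.

Each commodity now belongs to a bidder. Its terminals and demand are public, and its profit is private. A randomized mechanism is *universally truthful* if it is truthful for every fixed outcome of its coins.

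**Theorem 3.** *For no-bottleneck UFP in directed graphs, with $k$ bidders whose terminals and demands are public, there is a universally truthful mechanism with expected polynomial running time and approximation ratio $O(\sqrt n\log^{13}n\cdot\log(2k))$.*

*Proof.* Discard the commodities that have no path. If all bids are zero, route nothing. Otherwise let $p_{max}$ be the highest bid. Put $J=\lceil\log_2(4k)\rceil$ and draw $s\in\{0,\dots,J-1\}$ uniformly. Let $\theta$ be the largest number $2^j\le p_{max}$ with $j\equiv s\pmod J$, where $j$ may be negative. Let $A_\theta=\{i:p_i\ge\theta\}$.

If $|A_\theta|=1$, route that commodity. Otherwise run the algorithm of Corollary 1 on $A_\theta$, with all profits set to one.

**Truthfulness.** Fix the coins and all bids except that of bidder $i$. If the other bids are zero, she wins with every positive bid and pays nothing. Otherwise let $\theta_0$ be the threshold determined by the other bids alone. There are three cases.

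- With a bid below $\theta_0$, she loses.
- All bids in $[\theta_0,2^J\theta_0)$ produce the same set $A_\theta$, and hence the same outcome.
- With a bid of at least $2^J\theta_0$, she is the only member of $A_\theta$ and wins.

So she wins exactly when her bid reaches a price, either $\theta_0$ or $2^J\theta_0$, that does not depend on her bid. One more run of the algorithm determines this price. Charging it to her when she wins is truthful.

**Approximation.** Let $opt$ be the optimal profit, and let $\nu(\theta)$ be the largest number of commodities in $A_\theta$ that can be routed together. The threshold $\theta$ is uniform over the $J$ largest powers of two not exceeding $p_{max}$. The smallest of these is at most $p_{max}/(2k)$, so the bids below it total at most $p_{max}/2\le opt/2$. Every other bid is less than twice the largest of these powers that it reaches. Hence $\sum_\theta2\theta\,\nu(\theta)\ge opt/2$, and so $\mathrm E[\theta\,\nu(\theta)]\ge opt/(4J)$. Each routed commodity has profit at least $\theta$, and Corollary 1 gives the claimed ratio. $\square$
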